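# Sharp dimension-free complexity bounds for merit function methods on convex second-order cone programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how fast the merit function approach can solve a convex second-order cone program when both the merit function and the descent method may be chosen freely. The objective is a black box with 1-Lipschitz gradient. A method may use derivatives of all orders at its iterates, together with a dimension-independent number of yes/no tests, such as those of a line search. Let $\kappa$ be the ratio of the initial distance from a solution to the required natural residual. For every continuous merit function, we prove that a method whose iterates stay in the initial level set needs $\Omega(\kappa)$ iterations in the worst case, provided the dimension is large. Thus no such method improves on the order of the projected gradient method. If the merit value may exceed its initial value by a factor $\Gamma$, we obtain the lower bound $\Omega((\kappa^2/\Gamma)^{1/3})$ for every merit function with a locally Lipschitz gradient. A new first-order method attains this bound for each member of the Chen–Pan one-parametric class, including the Fischer–Burmeister function, when $\Gamma$ lies between an explicit constant and $\sqrt\kappa$. It requires a bound on the initial distance and one projection per gradient evaluation.

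**Keywords** Second-order cone · Complementarity · Merit function · Oracle complexity · Acceleration

## 1 Introduction

The second-order cone complementarity problem (SOCCP) asks for $\zeta\in\mathbb R^n$ with

$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0, \tag{1}$$

where $\mathcal K\subset\mathbb R^n$ is a product of cones $\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n_i-1}\mid \|x_2\|\le x_1\}$. A principal source of such problems is the convex second-order cone program

$$\text{minimize } g(x)\quad\text{subject to}\quad Ax=b,\ \ x\in\mathcal K, \tag{2}$$

with $g$ convex and twice continuously differentiable and $A\in\mathbb R^{m\times n}$ of full row rank. Let $P$ be the orthogonal projector onto the range of $A^{\mathrm T}$, and let $A\bar x=b$. By [7], the KKT conditions of (2) take the form (1) with

$$F(\zeta)=\bar x+(I-P)\zeta,\qquad G(\zeta)=\nabla g(F(\zeta))-P\zeta. \tag{3}$$

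We allow $m=0$, in which case $P=0$.

Call $(x,y)$ *complementary* if $x,y\in\mathcal K$ and $\langle x,y\rangle=0$. A *merit function* is a function $\psi:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ that vanishes exactly at the complementary pairs. The merit function approach applies a descent method to

$$f(\zeta):=\psi(F(\zeta),G(\zeta)). \tag{4}$$

Chen and Tseng [7] developed this approach for the Fischer–Burmeister (FB) function. Building on Kanzow and Kleinmichel [12], Chen and Pan [6] extended it to the class

$$\psi_\tau:=\tfrac12\|\phi_\tau\|^2,\qquad \phi_\tau(x,y):=[(x-y)^2+\tau(x\circ y)]^{1/2}-(x+y), \tag{5}$$

where $0<\tau<4$ and $\circ$ is the Jordan product. The FB function is the case $\tau=2$. We also admit $\tau=0$. Then $\phi_0=-2\phi_{\rm NR}$, where $\phi_{\rm NR}(x,y):=x-\Pi(x-y)$ is the natural residual and $\Pi$ is the projection onto $\mathcal K$.

Chen and Pan minimized (4) by a limited-memory BFGS method with the nonmonotone line search of [11]. They found that the best $\tau$ depends on the test problems, and they left convergence properties for future work. Their comparison raises a general question: how much can be gained by a better merit function or a better descent method?

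The complexity results known to us concern particular algorithms. They include bounds for non-interior path-following methods on affine problems [4, 8], linear convergence of a descent method for the D-gap function under additional hypotheses [15], and a lower bound for one globalization of the Newton-min method [9].

Convex optimization supplies two benchmarks for (2) with $m=0$. Suppose that $\nabla g$ is 1-Lipschitz, that a solution lies within distance $R$, and that a natural residual $\varepsilon$ is required. Put $\kappa=R/\varepsilon$. The projected gradient method needs $O(\kappa)$ iterations and never increases $\psi_0$ [1, Theorem 10.27]. Accelerated methods need only $O(\sqrt\kappa)$ iterations [13, 14, 20], but carry no such descent guarantee. The transient growth of some accelerated schemes is studied in [16].

In this paper we consider all methods whose iterates satisfy

$$f(\zeta^k)\le\Gamma f(\zeta^0)\qquad\text{for all }k, \tag{6}$$

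where $\Gamma\ge1$. Monotone line searches, and the line search of [11], give $\Gamma=1$. In the black-box model of Section 2 we prove the following.

- If $\Gamma=1$, then for **every continuous merit function** every method needs $\Omega(\kappa)$ iterations in large dimension (Theorem 3.1(a)). This covers Newton and quasi-Newton methods.
- For general $\Gamma$, every method needs $\Omega((\kappa^2/\Gamma)^{1/3})$ iterations in large dimension, provided $\psi$ satisfies a mild quadratic upper bound (Theorem 3.1(b)).
- For $\psi_\tau$ and $\Gamma\ge4c_\tau^2$, where $c_\tau:=(2+\sqrt\tau)/(2-\sqrt\tau)$, a new method needs $O((c_\tau^2\kappa^2/\Gamma)^{1/3}+\sqrt\kappa)$ iterations in every dimension (Theorem 4.1).

Hence descent on a merit function rules out acceleration. A sufficiently large constant tolerance lowers the optimal exponent of $\kappa$ to exactly $2/3$, and the exponent $1/2$ requires $\Gamma$ of order $\sqrt\kappa$. For $4c_\tau^2\le\Gamma\le\sqrt\kappa$, no merit function with a locally Lipschitz gradient improves on $\psi_\tau$ by more than a factor depending on $\tau$.

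Several of our tools come from elsewhere. Revealing a hard function one piece at a time goes back to [18], and we use random rotations as in [23]. Masking distant queries is similar to a device in [3], and Lemma 3.1 is a doubling argument of the kind in [22]. Our algorithm combines regularization [20], a search on the momentum parameter as in [17], and a final phase of decreasing momentum as in [13, 14]. A Fenchel gap also serves as an energy in [21]. The exponent $2/3$ occurs in a different model, that of ball optimization oracles, in [5].

All norms are Euclidean. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. Constants in complexity estimates are absolute unless stated otherwise.

## 2 Preliminaries

On each factor of $\mathcal K$ the Jordan product is $x\circ y=(\langle x,y\rangle,\,x_1y_2+y_1x_2)$. Every square $x^2=x\circ x$ lies in $\mathcal K$, and every element of $\mathcal K$ has a unique square root in $\mathcal K$. With $|x|:=(x^2)^{1/2}$ we have $\Pi(x)=(x+|x|)/2$. We use two known facts.

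**Property 2.1**

(a) If $w\in\mathcal K$ and $w^2-x^2\in\mathcal K$, then $w-x\in\mathcal K$ [10, Proposition 3.4].

(b) If $\phi=\phi_{\rm NR}(x,y)$, then $(x-\phi,y-\phi)=(\Pi(x-y),\Pi(y-x))$ is complementary.

Estimates of the following kind are known; see [2]. We include a short proof.

**Lemma 2.1** *Let $0\le\tau<4$ and $x,y\in\mathbb R^n$. Then*

$$(2-\sqrt\tau)\|\phi_{\rm NR}(x,y)\|\le\|\phi_\tau(x,y)\|\le(2+\sqrt\tau)\|\phi_{\rm NR}(x,y)\|. \tag{7}$$

*Moreover, $\|\phi_{\rm NR}(x,y)\|\le\|(x-a,y-c)\|$ for every complementary pair $(a,c)$.*

*Proof* Put $\theta=\tau/4$, $s=x+y$, $v=|x-y|$ and $z=s+\phi_\tau(x,y)$. Then $z\in\mathcal K$ and $z^2=(1-\theta)v^2+\theta s^2$. Let $t=(z-s)/(1-\theta)$ and $w=s+t=(z-\theta s)/(1-\theta)$. Since $z^2-\theta^2s^2\in\mathcal K$, Property 2.1(a) gives $w\in\mathcal K$. Expanding shows that $w^2=v^2+\theta t^2$, so also $w-v\in\mathcal K$. Therefore

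$$\|w-v\|^2\le\|w\|^2-\|v\|^2=\theta\|t\|^2 .$$

As $2\phi_{\rm NR}(x,y)=(w-v)-t$, its norm lies between $(1-\sqrt\theta)\|t\|$ and $(1+\sqrt\theta)\|t\|$. This is (7).

Next put $\phi=\phi_{\rm NR}(x,y)$, $p=x-a$ and $q=y-c$. Property 2.1(b) and self-duality of $\mathcal K$ give $\langle p-\phi,q-\phi\rangle\le0$. Hence $2\|\phi\|^2+2\langle p,q\rangle\le2\langle\phi,p+q\rangle\le\|\phi\|^2+\|p+q\|^2$, which is the last assertion. □

Write $r(\zeta):=\|\phi_{\rm NR}(F(\zeta),G(\zeta))\|$, and call $\zeta$ an *$\varepsilon$-solution* if $r(\zeta)\le\varepsilon$. Let $\mathcal C(R)$ be the class of problems (2)–(3), with a starting point $\zeta^0$, such that $0\preceq\nabla^2g\preceq I$ and some solution $\zeta^*$ of (1) satisfies

$$\|(F(\zeta^0)-F(\zeta^*),\ G(\zeta^0)-G(\zeta^*))\|\le R .$$

**Definition 2.1** A *method* knows all the data except $g$, including $R$, $\varepsilon$ and $\psi$. It produces iterates $\zeta^0,\zeta^1,\dots$, and at each iterate it receives the value and all existing derivatives of $g$ at $F(\zeta^k)$. It may also make *tests*, that is, ask arbitrary yes/no questions about $g$. Its actions depend measurably on the answers received, and its memory and computing time are unlimited. It is a *$\Gamma$-descent method for $\psi$* if (6) holds on every problem in $\mathcal C(R)$.

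Checking an Armijo inequality or a trust-region ratio at a trial point is one test. Reading a 64-bit value of $f$, or of a directional derivative, at a trial point amounts to 64 tests. So the model includes the usual descent methods for (4), whatever their search directions. What it excludes is the use of whole gradient vectors from points that violate (6).

## 3 Lower bounds for arbitrary merit functions

In this section we construct problems on which each iterate uncovers at most one of $J$ hidden pieces of the objective. When $\Gamma>1$ we need a restriction on $\psi$, since replacing $\psi$ by a small power of itself changes the meaning of (6). We use the condition

$$\limsup_{y\to0}\ \psi(a,y)/\|y\|^2<\infty\qquad\text{for some }a\in\operatorname{int}\mathcal K. \tag{8}$$

It holds whenever $\nabla\psi$ is locally Lipschitz, and it holds for every $\psi_\tau$ by Lemma 2.1.

The first lemma finds a place where an arbitrary merit function controls $\|y\|$.

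**Lemma 3.1** *Let $\psi$ be a continuous merit function and let $M\ge\gamma>1$. Suppose that $\Gamma=1$, or that (8) holds and $\gamma=2\sqrt\Gamma$. Then there are $x^0,y^0$ with $r_0:=\|y^0\|>0$ such that $\mathcal K$ contains the closed ball of radius $2Mr_0$ about $x^0$, and*

$$\|x-x^0\|\le Mr_0,\quad \gamma r_0<\|y\|\le Mr_0\quad\Longrightarrow\quad\psi(x,y)>\Gamma\psi(x^0,y^0). \tag{9}$$

*Proof* Take a closed ball $U\subset\operatorname{int}\mathcal K$ with center $a$ and radius $\rho$, where $a$ is as in (8) if that condition is assumed. Choose $\bar r>0$ with $M\bar r\,(2+\gamma/(\gamma-1))\le\rho$. No pair with $x\in U$ and $y\ne0$ is complementary. By compactness, $\psi\ge c>0$ on $U\times\{\bar r\le\|y\|\le M\bar r\}$.

Suppose that the lemma fails. Start from $x_0=a$ and any $y_0$ with $0<\|y_0\|<\bar r$. As long as $\|y_i\|<\bar r$, choose a pair with

$$\|x_{i+1}-x_i\|\le M\|y_i\|,\qquad \gamma\|y_i\|<\|y_{i+1}\|\le M\|y_i\|,\qquad \psi(x_{i+1},y_{i+1})\le\Gamma\psi(x_i,y_i).$$

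This is possible. Indeed, a geometric sum gives $\|x_i-a\|\le M\bar r\gamma/(\gamma-1)$, so $(x_i,y_i)$ satisfies the ball condition and must violate (9).

The process stops at an index $l$ with $x_l\in U$ and $\bar r\le\|y_l\|\le M\bar r$. Thus $c\le\Gamma^l\psi(a,y_0)$. If $\Gamma=1$, this is false for small $y_0$. Under the other hypothesis, for small $y_0$,

$$\Gamma^l\psi(a,y_0)\le c'\,\Gamma^l\|y_0\|^2\le c'\,4^{-l}(M\bar r)^2$$

with $c'$ independent of $y_0$. Since $M^l\|y_0\|\ge\bar r$, we have $l\to\infty$ as $y_0\to0$. This is again a contradiction. □

We now define the hard functions. Fix a unit vector $u\in\mathbb R^n$, an integer $J$ with $2\le J\le n/2$, a number $\Delta\ge6$, and weights $0<\beta_1\le\dots\le\beta_J$ with $\sum\beta_j^2=1$. Put $\omega=J\Delta$ and $d=\lfloor n/J\rfloor-1$. Take an orthogonal decomposition $\mathbb R^n=V_0\oplus V_1\oplus\dots\oplus V_J$, with projectors $Q_j$, such that

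$$Q_0u=0,\qquad \dim V_j=d+1,\qquad \|Q_ju\|=\beta_j\quad(1\le j\le J).$$

Let $\sigma:\mathbb R\to\mathbb R$ be a $C^\infty$ function with $\sigma=0$ on $(-\infty,0]$, $\sigma'=1$ on $[1,\infty)$ and $0\le\sigma''\le2$. Then $\max\{t-1,0\}\le\sigma(t)\le\max\{t,0\}$. With $\chi(t)=\int_0^t\sigma$ and $\alpha_j(\xi)=\|Q_j\xi\|/\beta_j$, set

$$W(\xi):=\tfrac12\|Q_0\xi\|^2+\sum_{j=1}^J\beta_j^2\,\chi\big(\alpha_j(\xi)-j\Delta\big), \tag{10}$$

$$h(\xi):=-\langle u,\xi\rangle+W(\xi)+4\omega^2\,\sigma\!\left(\frac{\|\xi\|^2-W(\xi)}{4\omega^2}-1\right). \tag{11}$$

Let $h_k$ be defined in the same way, with the terms $j>k$ omitted from (10). It depends on the decomposition only through $V_0,\dots,V_k$.

The $j$th term of (10) is invisible until $\alpha_j$ reaches $j\Delta$, and the last term of (11) hides the decomposition from distant points. The next two technical lemmas are proved in the Appendix.

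**Lemma 3.2** *The function $h$ is $C^\infty$ and has the following properties.*

(a) *$0\preceq\nabla^2h\preceq34I$, and $\nabla h$ vanishes at a point of norm at most $\omega+2$.*

(b) *$\|\xi\|-\omega-2\le\|\nabla h(\xi)\|\le2\|\xi\|+1$ for all $\xi$.*

(c) *If $\|\xi\|\ge4\omega$, then $h(\xi)=h_k(\xi)=\|\xi\|^2-\langle u,\xi\rangle+\mathrm{const}$ for all $k$.*

(d) *$\nabla h(0)=-u$, and for $\|\xi\|\le2\omega$ and $1\le j\le J$,*

$$\|Q_j\nabla h(\xi)\|\ge\beta_j\,\big|\sigma(\alpha_j(\xi)-j\Delta)-1\big|. \tag{12}$$

We make the decomposition random by applying a uniformly distributed orthogonal map that fixes $u$ and every vector of $V_0$.

**Lemma 3.3** *Let $1\le k\le J$, and let $\xi$ be a measurable function of $V_1,\dots,V_{k-1}$. With probability at least $1-4J\exp(-d/(128\omega^2))$,*

$$\alpha_{j-1}(\xi)\ge(1-1/\omega)\,\alpha_j(\xi)\qquad\text{for all }k<j\le J. \tag{13}$$

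Thus a point that reaches two new terms of (10) must overshoot one of them, and this increases the gradient. We can now prove the first main result.

**Theorem 3.1** *Let $\psi$ be a continuous merit function for $\mathcal K\subset\mathbb R^n$, and suppose that one of the following holds:*

(a) *$\Gamma=1$ and $J:=\lfloor\kappa/600\rfloor\ge2$;*

(b) *$\Gamma\ge1$, $\psi$ satisfies (8), and $J:=\lfloor(\kappa/(800\sqrt\Gamma))^{2/3}\rfloor\ge2$.*

*Let $T\ge0$ be an integer with $n\ge\kappa^3(T+\ln\kappa)$. Then there is $\varepsilon>0$ with the following property. For every $\Gamma$-descent method for $\psi$, there is a problem in $\mathcal C(\kappa\varepsilon)$, with $m=0$ and $g\in C^\infty$, on which the method needs more than $J/2$ iterations or more than $T$ tests to reach an $\varepsilon$-solution. If $\psi$ is positively homogeneous, as $\psi_\tau$ is, then every $\varepsilon>0$ has this property.*

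*Proof* In the two cases we choose the parameters as follows:

$$\begin{aligned}
&\text{(a)}\quad \beta_j^2=\frac{2^{j-1}}{2^J-1},&&\gamma^2=1+2^{-J},&&\Delta=6;\\
&\text{(b)}\quad \beta_j^2=\frac1J,&&\gamma=2\sqrt\Gamma,&&\Delta=4\gamma\sqrt J .
\end{aligned}$$

In both cases $\max\{12,\gamma+2\}\le\omega\le\kappa/100$. Apply Lemma 3.1 with $M=136\omega$, and put $\varepsilon=r_0/2$ and $u=-y^0/r_0$. For homogeneous $\psi$ the pair $(x^0,y^0)$ can be rescaled, so any $\varepsilon$ is possible.

Take $m=0$, $\bar x=x^0$, $\zeta^0=0$ and

$$g(x):=34r_0^2\,h\!\left(\frac{x-x^0}{34r_0}\right).$$

We identify $\zeta$ with $\xi=\zeta/(34r_0)$. Then $F(\zeta)=x^0+\zeta$, $G(\zeta)=r_0\nabla h(\xi)$ and $G(0)=y^0$. By Lemma 3.2(a), $0\preceq\nabla^2g\preceq I$, and $\nabla g$ vanishes at a point of $\mathcal K$ within $34r_0(\omega+2)$ of $x^0$. Since $34r_0(\omega+2)+r_0\le100\omega\varepsilon$, the problem lies in $\mathcal C(\kappa\varepsilon)$.

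We first show that

$$r(\zeta)\ge r_0\|\nabla h(\xi)\|\qquad\text{for all }\zeta. \tag{14}$$

Write $x=F(\zeta)$ and $y=G(\zeta)$. If $\|\xi\|\le4\omega$, then $\|x-x^0\|\le Mr_0$, and $\|y\|\le Mr_0$ by Lemma 3.2(b). Hence $x-y\in\mathcal K$ and $r(\zeta)=\|y\|$. If $\|\xi\|>4\omega$, then $y=(x-\hat x)/17$ with $\hat x=x^0-17y^0\in\mathcal K$. Hence $\|\Pi(x-y)-\hat x\|\le\frac{16}{17}\|x-\hat x\|$, and $r(\zeta)\ge\|y\|$.

Next let $1\le k\le J/2$. Suppose that $\xi$ satisfies (13) and that $f(\zeta)\le\Gamma f(0)$. We claim that

$$h=h_k\ \text{ near }\xi\qquad\text{and}\qquad r(\zeta)>\varepsilon. \tag{15}$$

Case (1): $\|\xi\|>4\omega$. The claim follows from Lemma 3.2(b),(c) and (14).

Case (2): $\|\xi\|\le4\omega$. By (9), $\|\nabla h(\xi)\|\le\gamma$. Lemma 3.2(b) then gives $\|\xi\|\le2\omega$, so (12) applies. Suppose that $\alpha_j(\xi)\ge j\Delta$ for some $j>k$, and take the largest such $j$. By (13), $\alpha_{j-1}(\xi)\ge j\Delta-1$, and hence $\sigma(\alpha_{j-1}(\xi)-(j-1)\Delta)\ge\Delta-2$. Now (12) yields

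$$\|\nabla h(\xi)\|^2\ge(\Delta-3)^2\beta_{j-1}^2+\sum_{i>j}\beta_i^2 .$$

Under (a) we have $\sum_{i\le j}\beta_i^2<4\beta_{j-1}^2$, so the right-hand side exceeds $1+5\beta_{j-1}^2>\gamma^2$. Under (b) its first term already exceeds $\gamma^2$. Both are contradictions.

Therefore $\alpha_j(\xi)<j\Delta$ for all $j>k$, and $h=h_k$ near $\xi$. Since the weights are nondecreasing, (12) gives $\|\nabla h(\xi)\|^2\ge\sum_{j>k}\beta_j^2\ge1/2$. Together with (14), this proves (15).

It remains to choose the decomposition. For each string $\pi\in\{0,1\}^T$, simulate the method as follows. Answer its tests by the successive bits of $\pi$, and answer its $i$th iterate as if $h$ were $h_i$. Let $\xi_\pi^k$ be the $k$th simulated iterate. Put $\xi_\pi^k=0$ if the simulation produces no such iterate within $T$ tests.

The point $\xi_\pi^k$ is a measurable function of $V_1,\dots,V_{k-1}$. By Lemma 3.3, the probability that (13) fails for some $\xi_\pi^k$ with $1\le k\le J/2$ is at most

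$$2^T\cdot2J^2\exp\big(-d/(128\omega^2)\big).$$

This is less than $1/2$, because $J\le\kappa/600$, $128\omega^2\le\kappa^2$ and $d\ge500\kappa^2(T+\ln\kappa)$. Fix a decomposition for which no failure occurs.

Run the method on the resulting problem. Let $\pi$ list the true answers to its first $T$ tests, padded if necessary. At the start, $h=h_0$ near $0$ and $r(0)=2\varepsilon$. Suppose that the iterates before the $k$th, and the replies to them, agree with the simulation for $\pi$. If $k\le J/2$ and the $k$th iterate is produced within $T$ tests, then it equals $\xi_\pi^k$. By (6) and (15) it is not an $\varepsilon$-solution, and the reply to it again agrees with the simulation. Induction on $k$ completes the proof. □

For example, take $T=\lfloor J/2\rfloor$ in case (a). It follows that for $\kappa\ge1200$, $n\ge\kappa^4$ and every $\tau$, the algorithm of [6], started at a suitable point, needs more than $\lfloor\kappa/1200\rfloor$ function evaluations on some problem. The same holds if its directions are replaced by Newton directions.

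## 4 A method attaining the lower bound

In this section we show that Theorem 3.1(b) is sharp. We first treat a function $\Theta=g+\varphi$, where $g$ is convex with 1-Lipschitz gradient, and $\varphi$ is a known closed, proper, $\mu$-strongly convex function with $0<\mu\le1$.

The method keeps a point $z$, a subgradient $q\in\partial\Theta(z)$, and an average $p$ of past subgradients. For $\eta\ge1$ define

$$\begin{aligned}
a(\eta)&:=z-\nabla g(z)-(\eta-1)p,\qquad z(\eta):=(I+\partial\varphi)^{-1}(a(\eta)),\\
q(\eta)&:=\nabla g(z(\eta))+a(\eta)-z(\eta)\ \in\ \partial\Theta(z(\eta)).
\end{aligned} \tag{16}$$

The maps $(I+\partial\varphi)^{-1}$, $I-(I+\partial\varphi)^{-1}$, $\nabla g$ and $I-\nabla g$ are nonexpansive. Moreover, $z=(I+\partial\varphi)^{-1}(a(1)+q)$ and $q(1)=(I-\nabla g)(z)-(I-\nabla g)(z(1))$. Consequently,

$$\|q(1)\|\le\|z(1)-z\|\le\|q\|,\qquad\|q(\eta)-q(\eta')\|\le2\|p\|\,|\eta-\eta'|. \tag{17}$$

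Let $D(z,p):=\Theta(z)+\Theta^*(p)-\langle p,z\rangle\ge0$, where $\Theta^*$ is the convex conjugate of $\Theta$.

**Lemma 4.1** *Let $\lambda\ge2$ and $1\le\eta\le\sqrt{\lambda/2}$. Put $z_+=z(\eta)$, $e=q(\eta)-p$ and $p_+=p+(\eta/\lambda)e$. Then*

$$\frac{D(z_+,p_+)}{\lambda-\eta}+\frac12\|p_+\|^2\le\frac{D(z,p)}{\lambda}+\frac12\|p\|^2-\frac{\|e\|^2}{4\lambda}, \tag{18}$$

$$\Theta(z_+)+\frac\lambda2\|p_+\|^2\le\Theta(z)+\frac\lambda2\|p\|^2-\frac\eta4\|p_+\|^2. \tag{19}$$

*Proof* Let $s=z_+-z+\eta p$. By (16), $\nabla g(z_+)-\nabla g(z)=e+s$. By [19, Theorem 2.1.5],

$$g(z)\ge g(z_+)+\langle\nabla g(z_+),z-z_+\rangle+\tfrac12\|e+s\|^2 .$$

Adding the subgradient inequality for $\varphi$ at $z_+$, we obtain

$$\begin{aligned}
\Theta(z_+)-\Theta(z)&\le\langle p+e,z_+-z\rangle-\tfrac12\|e+s\|^2\\
&=\langle p,z_+-z\rangle-\eta\langle e,p\rangle-\tfrac12\|e\|^2-\tfrac12\|s\|^2 .
\end{aligned} \tag{20}$$

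Since $\eta^2\le\lambda/2$, we also have

$$\tfrac\lambda2\|p_+\|^2\le\tfrac\lambda2\|p\|^2+\eta\langle e,p\rangle+\tfrac14\|e\|^2. \tag{21}$$

The function $D(z_+,\cdot)$ is convex and vanishes at $q(\eta)$. Hence, by (20),

$$\frac{\lambda}{\lambda-\eta}D(z_+,p_+)\le D(z_+,p)\le D(z,p)-\eta\langle e,p\rangle-\tfrac12\|e\|^2 .$$

Adding (21) and dividing by $\lambda$ gives (18).

Next, $\langle p,z_+-z\rangle-\frac12\|s\|^2\le(\frac12-\eta)\|p\|^2\le-\frac\eta2\|p\|^2$. So (20) and (21) show that $\Theta+\frac\lambda2\|p\|^2$ decreases by at least $\frac\eta2\|p\|^2+\frac14\|e\|^2$. This is at least $\frac\eta4\|p_+\|^2$, because $\|p_+\|^2\le2\|p\|^2+2(\eta/\lambda)^2\|e\|^2$ and $\eta^3/\lambda^2\le1/4$. □

**Algorithm 4.1** The input is $z$, $q\in\partial\Theta(z)$, a positive number $\rho\ge\|q\|$, and $C\ge5/4$. Set $p=q$ and

$$\lambda=\Lambda:=2\min\{(C^2/\mu)^{2/3},\ 1/\mu\}.$$

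Say that $\eta$ *passes* if $\|q(\eta)\|\le C\rho$. One *step* consists of the following operations.

1. If $\eta=\sqrt{\lambda/2}$ passes, take it (a *full* step). Otherwise bisect $[1,\sqrt{\lambda/2}]$, keeping a passing left end and a failing right end, until the length is at most $1/16$. Take the left end as $\eta$ (a *short* step).
2. Replace $(z,q,p)$ by $\big(z(\eta),\ q(\eta),\ p+(\eta/\lambda)(q(\eta)-p)\big)$.

*Phase I.* Take steps with $\lambda=\Lambda$ until their values of $\eta$ add up to at least $1152/\mu$.

*Phase II.* Take further steps, replacing $\lambda$ by $\max\{\lambda-\eta,2\}$ after each one. Stop after the first step of this phase that is taken with $\lambda=2$.

By (17) and induction, $\eta=1$ always passes. So the algorithm is well defined, and $\|q\|\le C\rho$ throughout.

**Lemma 4.2** *Algorithm 4.1 stops with $\|q\|\le\rho/4$ after $O((C\mu)^{-2/3}+\mu^{-1/2})$ steps. Each step uses $O(\ln(2/\mu))$ tests.*

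*Proof* Let $\mathcal E=D(z,p)/\lambda+\frac12\|p\|^2$. Its initial value is $\mathcal E_0=\frac12\|q\|^2\le\rho^2/2$. The value of $\lambda$ after a step is at least $\lambda-\eta$. Hence (18) shows that each step decreases $\mathcal E$ by at least $\|e\|^2/(4\lambda)$. In particular, $\|p\|\le\rho$ throughout.

In a short step, (17) gives $\|q(\eta)\|>(C-\frac18)\rho$, and so $\|e\|>(C-\frac98)\rho\ge C\rho/10$. There are therefore at most $200\Lambda/C^2$ short steps. Phase I has at most $1+1152\sqrt{2/\Lambda}/\mu$ full steps. A full step in Phase II decreases $\sqrt\lambda$ by at least $1/\sqrt8$ or results in $\lambda=2$. The total number of steps is thus

$$O\Big(\frac{\Lambda}{C^2}+\frac1{\mu\sqrt\Lambda}+\sqrt\Lambda\Big)=O\big((C\mu)^{-2/3}+\mu^{-1/2}\big).$$

The bound on the tests follows from $\Lambda\le2/\mu$.

To estimate the final subgradient, we sum over Phase I. Since $1/(\Lambda-\eta)\ge1/\Lambda+\eta/\Lambda^2$, inequality (18) gives $\sum\eta D(z_+,p_+)/\Lambda\le\Lambda\mathcal E_0$. By strong convexity, the input satisfies $\Theta(z)-\min\Theta\le\mathcal E_0/\mu$. So (19) gives $\sum\frac\eta2\|p_+\|^2\le2(1/\mu+\Lambda)\mathcal E_0$. Writing $\mathcal E_+$ for the value after a step, we get

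$$\sum\eta\,\mathcal E_+\le(3\Lambda+2/\mu)\,\mathcal E_0\le8\mathcal E_0/\mu .$$

As $\mathcal E$ is nonincreasing, $\mathcal E\le\mathcal E_0/144\le\rho^2/288$ from the end of Phase I onward. The last step has $\lambda=2$. With $\mathcal E$ evaluated just before it, $\|e\|^2\le8\mathcal E$ and $\|p\|^2\le2\mathcal E$. Hence the final subgradient satisfies $\|p+e\|\le3\sqrt{2\mathcal E}\le\rho/4$. □

We now return to (2), with equality constraints allowed, and prove the second main result.

**Theorem 4.1** *Let $0\le\tau<4$, $\Gamma\ge4c_\tau^2$ and $\kappa=R/\varepsilon\ge1$. There is a $\Gamma$-descent method for $\psi_\tau$ that finds an $\varepsilon$-solution of every problem in $\mathcal C(R)$ within*

$$O\big((c_\tau^2\kappa^2/\Gamma)^{1/3}+\sqrt\kappa\big)$$

*iterations. It uses only first derivatives of $g$ and makes $O(\ln(2\kappa))$ tests per iteration. Each test costs one evaluation of $\nabla g$ and one projection onto a known convex set.*

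*Proof* Write $(x^0,y^0)$ and $(x^*,y^*)$ for the values of $(F,G)$ at $\zeta^0$ and $\zeta^*$. Put $\phi^0=\phi_{\rm NR}(x^0,y^0)$ and $r_0=\|\phi^0\|$. By Lemma 2.1, $r_0\le R$, and we may assume that $r_0>\varepsilon$.

We use the variable $z=(x,w)\in\mathbb R^{2n}$ and regard $g$ as a function of $z$. For $0<\mu\le1$ let

$$\varphi_\mu(x,w):=\frac\mu2\|x-x^0\|^2+\frac\mu2\|w-y^0\|^2\quad\text{on}\quad X_\mu:=\{(x,w)\mid Ax=b,\ x-\mu w\in\mathcal K\},$$

and let $\varphi_\mu=\infty$ elsewhere. Computing $z(\eta)$ for $\varphi_\mu$ is one projection onto $X_\mu$.

The map $(x,w)\mapsto(Ax,x-\mu w)$ is onto. So the normal vectors of $X_\mu$ at $(x,w)$ are the vectors $(-v-c,\mu c)$, where $v$ lies in the range of $A^{\mathrm T}$ and $(x-\mu w,c)$ is complementary. Hence the subgradients of $g+\varphi_\mu$ are exactly

$$q=E+\mu(x-x^0,\ c-y^0),\qquad E:=(y-c,\ \mu w),\quad y:=\nabla g(x)-v. \tag{22}$$

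With such a pair $(z,q)$ we associate the iterate $\zeta=x-\bar x+v$. It satisfies $F(\zeta)=x$ and $G(\zeta)=y$. In (16), the vectors $v$ and $c$ are determined by $a(\eta)-z(\eta)$. So $\zeta$ is known before $\nabla g$ is evaluated at the new point, as Definition 2.1 requires.

By convexity of $g$ and $A(x-x^*)=0$, we have $\langle y-y^*,x-x^*\rangle\ge0$. By complementarity, $\langle c-y^*,x-\mu w-x^*\rangle\le0$. Subtracting gives $\langle E,(x-x^*,c-y^*)\rangle\ge0$. Since

$$E+\mu(x-x^*,c-y^*)=q+\mu(x^0-x^*,y^0-y^*),$$

we conclude from this and Lemma 2.1 that

$$r(\zeta)\le\|E\|\le\|q\|+\mu R. \tag{23}$$

The method runs Algorithm 4.1 in stages, with

$$C=\frac{5\sqrt\Gamma}{8c_\tau}\ge\frac54,\qquad\rho=2^{-i}\sqrt2\,r_0,\qquad\mu=\frac{\rho}{8R}\qquad(i=0,1,\dots).$$

The first stage starts from $x=x^0$, $w=\phi^0/\mu$, $v=P\zeta^0$ and $c=y^0-\phi^0$. This is allowed by Property 2.1(b). Formula (22) gives $q=(\phi^0,(1-\mu)\phi^0)$, so $\|q\|\le\rho$.

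Each stage ends with $\|q\|\le\rho/4$, and hence with $r(\zeta)\le\|E\|\le3\rho/8$. To start the next stage, halve $\mu$, double $w$, and keep $x$, $v$ and $c$. Then $\zeta$ and $E$ are unchanged. By (22), the new subgradient is $(q+E)/2$. Its norm is at most $5\rho/16<\rho/2$, as required.

Stop after the first stage with $\rho\le2\varepsilon$. Its last iterate is an $\varepsilon$-solution. Every stage has $\rho>\varepsilon$, so $\mu>1/(8\kappa)$. Summing the bounds of Lemma 4.2 as geometric series gives the stated complexity.

Finally, by (23), every iterate satisfies

$$r(\zeta^k)\le\big(C+\tfrac18\big)\rho\le1.1\sqrt2\,C\,r_0\le\frac{\sqrt\Gamma}{c_\tau}\,r_0 .$$

By (7), this implies (6). □

When $m=0$, the projection onto $X_\mu$ is explicit. It sends $(x,w)$ to $(x+t,w-\mu t)$, where $t=\Pi(\mu w-x)/(1+\mu^2)$. When $m>0$, it is a convex subproblem not involving $g$, and its cost is not counted.

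Since $\sqrt\kappa\le(\kappa^2/\Gamma)^{1/3}$ exactly when $\Gamma\le\sqrt\kappa$, Theorems 3.1 and 4.1 combine as follows.

**Corollary 4.1** *Fix $\tau\in[0,4)$, let $\kappa$ be large, and let $4c_\tau^2\le\Gamma\le\sqrt\kappa$. Consider the $\Gamma$-descent methods for $\psi_\tau$ whose number of tests is bounded independently of $n$. Their optimal worst-case iteration count on $\mathcal C(\kappa\varepsilon)$, over all dimensions, is $(\kappa^2/\Gamma)^{1/3}$ up to factors depending only on $\tau$.*

## 5 Conclusions

We have determined the dimension-free complexity of the merit function approach for convex second-order cone programs in two regimes. With ordinary descent, no continuous merit function permits a bound better than $O(\kappa)$, and the projected gradient method attains this with $\psi_0$ when $m=0$. With a tolerance $4c_\tau^2\le\Gamma\le\sqrt\kappa$, the optimal order is $(\kappa^2/\Gamma)^{1/3}$, and $\psi_\tau$ attains it. In these regimes the acceptance rule governs the optimal exponent. In particular, a method in our model with the accelerated bound $O(\sqrt\kappa)$ must sometimes let the natural residual grow by a factor of order $\kappa^{1/4}$, and this much growth suffices.

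The lower bounds are worst-case statements in exact arithmetic. They use a large dimension, a starting point with residual $2\varepsilon$, and objectives with no uniform bound on third derivatives. They do not apply to linear objectives with known data, or to merit functions that involve the value of $g$. The optimal order for $\psi_\tau$ with $1<\Gamma<4c_\tau^2$ remains open, as does the question whether $O(\kappa)$ is attainable for $\tau>0$ and $\Gamma=1$. We have not tested Algorithm 4.1 numerically.

## Appendix: Proofs of Lemmas 3.2 and 3.3

*Proof of Lemma 3.2* The $j$th term of the sum in (10) vanishes near $Q_j\xi=0$, so $W$ is $C^\infty$. We have $Q_j\nabla W=\theta_jQ_j\xi$, where $\theta_0=1$ and $\theta_j=\sigma(\alpha_j-j\Delta)/\alpha_j\in[0,1]$ for $j\ge1$. Here $\theta_j=0$ if $\alpha_j=0$. On $V_j$ with $j\ge1$, the Hessian of $W$ has the eigenvalues $\sigma'(\alpha_j-j\Delta)$ and $\theta_j$. Therefore

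$$0\preceq\nabla^2W\preceq I,\qquad0\le W(\xi)\le\tfrac12\|\xi\|^2 .$$

These bounds persist when terms of the sum are omitted.

Let $t$ be the argument of $\sigma$ in (11). Then $t\le0$ for $\|\xi\|\le2\omega$, and $t\ge1$ for $\|\xi\|\ge4\omega$. The latter gives (c). Differentiating, we obtain

$$\nabla h+u=(1-\sigma'(t))\nabla W+2\sigma'(t)\xi,$$

$$\nabla^2h=(1-\sigma'(t))\nabla^2W+2\sigma'(t)I+\frac{\sigma''(t)}{4\omega^2}(2\xi-\nabla W)(2\xi-\nabla W)^{\mathrm T}.$$

The last term vanishes for $\|\xi\|\ge4\omega$, and $\|2\xi-\nabla W\|\le2\|\xi\|$. Hence $0\preceq\nabla^2h\preceq(2+32)I$.

For $\|\xi\|\le2\omega$ we have $\nabla h=\nabla W-u$. Since $\|Q_j\nabla W\|=\beta_j\sigma(\alpha_j-j\Delta)$, this proves (d). Choose $t_*\in[1,2]$ with $\sigma(t_*)=1$. The point $\sum_{j\ge1}(j\Delta+t_*)Q_ju$ has norm at most $\omega+2\le2\omega$, and $\nabla W=u$ there. This completes (a).

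Comparing components in each $V_j$ gives $\|\nabla W\|\le\|\nabla h+u\|\le2\|\xi\|$. Moreover,

$$\|\xi-\nabla W\|^2=\sum_{j=1}^J\beta_j^2\big(\alpha_j-\sigma(\alpha_j-j\Delta)\big)^2\le(\omega+1)^2 .$$

These two estimates give (b). □

*Proof of Lemma 3.3* Write $V_j=OV_j^0$, where $(V_j^0)$ is the original decomposition and $O$ is the random map. Let $S=(V_k^0\oplus\dots\oplus V_J^0)\cap u^\perp$. Let $O'$ be an independent, uniformly distributed orthogonal map of $S$, extended by the identity on $S^\perp$. Replacing $O$ by $OO'$ changes neither its distribution nor $V_1,\dots,V_{k-1}$, so it does not change $\xi$. After conditioning on $O$, we may therefore regard the decomposition as fixed and the $S$-component of $\xi$ as uniformly distributed on a sphere.

Thus the projection of $\xi$ onto $V_k\oplus\dots\oplus V_J$ has the form

$$t\sum_{j\ge k}Q_ju+sZ,$$

where $t$ is fixed, $Z$ is a standard Gaussian vector in $S$, and $s\ge0$ is a normalizing factor. Put $e_j=Q_ju/\beta_j$. Let $Z_j$ be the projection of $Z$ onto the $d$-dimensional space $V_j\cap u^\perp\subset S$. Then, for $j\ge k$,

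$$\|Q_j\xi\|^2=\big(t\beta_j+s\langle e_j,Z\rangle\big)^2+s^2\|Z_j\|^2 .$$

Let $\delta=1/(4\omega)$. By the standard Gaussian and chi-square tail bounds, each of the inequalities

$$|\langle e_j,Z\rangle|\le\delta\sqrt d,\qquad\big|\|Z_j\|-\sqrt d\,\big|\le\delta\sqrt d$$

fails with probability at most $2e^{-d\delta^2/8}$. So they hold for all $j\ge k$ with the stated probability. In that event, the triangle inequality in $\mathbb R^2$ gives

$$|\alpha_j(\xi)-N_j|\le2\delta N_j,\qquad N_j:=\big(t^2+s^2d/\beta_j^2\big)^{1/2}.$$

The weights are nondecreasing, so $N_{j-1}\ge N_j$. For $k<j\le J$ we conclude that

$$\alpha_{j-1}(\xi)\ge\frac{1-2\delta}{1+2\delta}\,\alpha_j(\xi)\ge(1-4\delta)\,\alpha_j(\xi),$$

which is (13). □

## References

1. Beck, A.: First-Order Methods in Optimization. SIAM, Philadelphia (2017)
2. Bi, S., Pan, S., Chen, J.-S.: The same growth of FB and NR symmetric cone complementarity functions. Optim. Lett. **6**, 153–162 (2012)
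3. Bubeck, S., Jiang, Q., Lee, Y.T., Li, Y., Sidford, A.: Complexity of highly parallel non-smooth convex optimization. Adv. Neural Inf. Process. Syst. **32** (2019)
4. Burke, J., Xu, S.: Complexity of a noninterior path-following method for the linear complementarity problem. J. Optim. Theory Appl. **112**, 53–76 (2002)
5. Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y.T., Sidford, A., Tian, K.: Acceleration with a ball optimization oracle. Adv. Neural Inf. Process. Syst. **33** (2020)
6. Chen, J.-S., Pan, S.: A one-parametric class of merit functions for the second-order cone complementarity problem. Comput. Optim. Appl. **45**, 581–606 (2010)
7. Chen, J.-S., Tseng, P.: An unconstrained smooth minimization reformulation of the second-order cone complementarity problem. Math. Program. **104**, 293–327 (2005)
8. Dai, Y.-H., Diao, R., Liu, X.-W., Zhang, R.-J.: Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376 (2026)
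9. Dussault, J.-P., Frappier, M., Gilbert, J.Ch.: A lower bound on the iterative complexity of the Harker and Pang globalization technique of the Newton-min algorithm for solving the linear complementarity problem. EURO J. Comput. Optim. **7**, 359–380 (2019)
10. Fukushima, M., Luo, Z.-Q., Tseng, P.: Smoothing functions for second-order cone complementarity problems. SIAM J. Optim. **12**, 436–460 (2002)
11. Grippo, L., Lampariello, F., Lucidi, S.: A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal. **23**, 707–716 (1986)
12. Kanzow, C., Kleinmichel, H.: A new class of semismooth Newton-type methods for nonlinear complementarity problems. Comput. Optim. Appl. **11**, 227–251 (1998)
13. Kim, D., Fessler, J.A.: Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. J. Optim. Theory Appl. **188**, 192–219 (2021)
14. Lee, J., Park, C., Ryu, E.K.: A geometric structure of acceleration and its role in making gradients small fast. Adv. Neural Inf. Process. Syst. **34** (2021)
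15. Li, M.H., Meng, K.W., Yang, X.Q.: Kurdyka–Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems. J. Glob. Optim. (2025). doi:10.1007/s10898-025-01558-6
16. Mohammadi, H., Samuelson, S., Jovanović, M.R.: Transient growth of accelerated optimization algorithms. IEEE Trans. Autom. Control **68** (2023)
17. Monteiro, R.D.C., Svaiter, B.F.: An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. **23**, 1092–1125 (2013)
18. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
19. Nesterov, Yu.: Introductory Lectures on Convex Optimization. Kluwer Academic, Boston (2004)
20. Nesterov, Yu.: How to make the gradients small. Optima **88**, 10–11 (2012)
21. O'Donoghue, B., Maddison, C.J.: Hamiltonian descent for composite objectives. Adv. Neural Inf. Process. Syst. **32** (2019)
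22. Poláčik, P., Quittner, P., Souplet, Ph.: Singularity and decay estimates in superlinear problems via Liouville-type theorems, I. Duke Math. J. **139**, 555–579 (2007)
23. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. Adv. Neural Inf. Process. Syst. **29** (2016)
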